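# Separable Optimization, Submodularity, and Randomized Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Zhang proved that the maximum of $\sum_i f_i(x_i,a_i)$ over a polymatroid is submodular in $a$ when each $f_i$ is supermodular and concave in each argument. We determine how far this theorem extends. We allow any compact feasible set and any bounded, upper semicontinuous additional term in the objective. Each $f_i$ need only be supermodular, and continuous and concave in $x_i$. The largest possible violation of submodularity then equals the largest unavoidable loss in a randomized exchange between two feasible points. A similar identity holds for the associated cooperative games.

When the sum of the variables is fixed, we list all problems with no violation. They are the direct sums of M-concave functions on convex sets, M-concave functions on uniform lattices, and functions of at most two variables. Neither convexity nor integrality is assumed. On polymatroids, we give a sharp bound on the violation when concavity is dropped. With three or more variables, we also find all continuous terms that can be added to the objective on every polymatroid.

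**Key Words:** Polymatroid Optimization, Submodularity, Exchange Property, M-Concavity, Cooperative Games

## 1 Introduction

Firms that place orders together or share a facility must agree on how to divide the cost. Agreement is easiest when the cost of a coalition is submodular, since then some division leaves no group better off on its own (Shapley [14]). The cost of a coalition is usually the value of an optimization problem. It is therefore useful to know which problems have submodular values.

The joint replenishment game is a leading example. Anily and Haviv [1] proved it submodular for setup costs with first order interaction. He, Zhang and Zhang [7] treated all nondecreasing submodular setup costs by means of a general theorem: the maximum of $\sum_i f_i(x_i,a_i)$ over a polymatroid is submodular in $a$, provided that each $f_i$ is supermodular and concave in each argument.

This leads us to ask exactly which problems have this property. We consider

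$$g_f(a)=\max_{x\in X}\Big\{\phi(x)+\sum_{i=1}^n f_i(x_i,a_i)\Big\},\tag{1}$$

where $X$ is compact and $\phi$ is bounded and upper semicontinuous. The set $X$ need not be convex or integral, and $\phi$ need not be concave or separable.

Much is known when convexity or integrality is given. On the integer lattice, M$^\natural$-concave functions have submodular conjugates and are characterized by substitutes conditions; see Fujishige and Yang [4], Murota [11], and the survey [15]. On $\{0,1\}^n$, Murota [12] showed that they are also characterized by a multiple exchange condition of Gul and Stacchetti [6]. Concave functions with submodular conjugates were studied by Milgrom and Strulovici [10], and they include the S-concave functions of Chen and Li [2]. Galichon, Hsieh and Sylvestre [5] characterize them by an exchange condition, which itself forces concavity. Standard arguments extend the theorem of [7] to these classes, and we do not claim those extensions as new.

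We make three contributions. *First*, we give a necessary and sufficient condition on $(X,\phi)$ for (1) to be submodular for all supermodular $f_i$ that are continuous and concave in $x_i$. When the condition fails, we identify the worst violation exactly (Theorem 1). The condition is a randomized exchange property, and the randomization cannot be removed. For nonnegative feasible sets containing the origin, we do the same for the set functions that define games, where the condition is strictly weaker (Theorem 2).

*Second*, we classify the pairs $(X,\phi)$ with the exchange property when $\sum_i x_i$ is constant on $X$ (Theorem 3). An indecomposable pair with three or more variables must be M-concave, either on a convex set or on a lattice with a single mesh. Thus convexity or integrality, a hypothesis in the work above, becomes a conclusion.

*Third*, we settle the roles of concavity and separability on polymatroids. If the $f_i$ are supermodular and merely continuous in $x_i$, the violation is at most the sum of the $n-2$ largest of their nonconcavities, and this is sharp (Theorem 4). For $n\ge3$, a continuous $\phi$ works on every polymatroid exactly when it is a separable concave function plus a concave function of $\sum_i x_i$ (Theorem 5).

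Section 2 proves the two characterizations. Section 3 applies them to fixed totals and to polymatroids, and Section 4 closes with open questions.

## 2 A Structural Result on Separable Optimization

We begin with notation. Let $E=\{1,\dots,n\}$. We write $e_i$ for a unit vector, $1_A$ for an indicator vector, and $x(A)=\sum_{i\in A}x_i$. The coordinatewise maximum and minimum are $\vee$ and $\wedge$. A *box* is a product of compact intervals. The *defect* of $g:\mathbb R^E\to\mathbb R$ is

$$\operatorname{def}(g)=\sup_{a,b}\,\{g(a\vee b)+g(a\wedge b)-g(a)-g(b)\}\in[0,\infty].$$

For set functions we use $\cup$ and $\cap$ instead. A function is *submodular* if its defect is zero, and *supermodular* if its negative is submodular.

A *rank function* is a nondecreasing submodular set function $z$ with $z(\emptyset)=0$. Its *polymatroid* is $P(z)=\{x\ge0: x(A)\le z(A)\text{ for all }A\subseteq E\}$. By Edmonds [3],

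$$\max_{x\in P(z)}p^Tx=\int_0^\infty z(\{i:p_i>s\})\,ds.\tag{2}$$

It follows that a Minkowski sum of polymatroids is a polymatroid.

A *system* $(X,\phi)$ consists of a nonempty compact $X\subset\mathbb R^E$ and a bounded, upper semicontinuous $\phi:X\to\mathbb R$. Let $D_i$ be the smallest interval containing $\{x_i:x\in X\}$. A family $f=(f_i)$ is *admissible* if each $f_i:D_i\times\mathbb R\to\mathbb R$ is supermodular, and is continuous and concave in its first argument.

For $x,y\in X$, put $B(x,y)=[x\wedge y,\,x\vee y]$ and $S(x,y)=\{i:x_i>y_i\}$.

**Definition.** Let $I,J\subseteq S(x,y)$ be disjoint. An *$(I,J)$-exchange* of $(x,y)$ is a pair $(\xi,\eta)$ of random vectors, each taking finitely many values in $X\cap B(x,y)$, such that

- $\mathbb E\xi+\mathbb E\eta=x+y$;
- $(\xi_i,\eta_i)=(x_i,y_i)$ for $i\in I$;
- $(\xi_i,\eta_i)=(y_i,x_i)$ for $i\in J$.

Its *loss* is $\phi(x)+\phi(y)-\mathbb E\phi(\xi)-\mathbb E\phi(\eta)$, and it is *lossless* if the loss is at most zero.

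Let $\ell(x,y,I,J)$ be the infimum of the losses, with $\inf\emptyset=\infty$, and let

$$\delta(X,\phi)=\sup_{x,y,I,J}\ell(x,y,I,J).$$

Taking $x=y$ shows that $\delta\ge0$. The system has the *exchange property* if $\delta=0$. If $J$ or $I$ is empty, then $(x,y)$ or $(y,x)$ is a lossless exchange, which we call *trivial*.

### 2.1 Linear Functions on Boxes

For a box $B$ that meets $X$, define

$$\sigma_B(a)=\max_{x\in X\cap B}\{\phi(x)+a^Tx\}.$$

We write $\sigma$ for this function when $B\supseteq X$. Two lemmas connect it with exchanges.

**Lemma 1.** *Let $u$ be bounded and upper semicontinuous on a nonempty compact set, and let $q\ge0$ be continuous there. As $M\to\infty$, $\max(u-Mq)$ tends to $\max\{u(w):q(w)=0\}$, where $\max\emptyset=-\infty$.*

*Proof.* The maxima are nonincreasing in $M$ and are at least the claimed limit. Suppose their limit $\lambda$ is finite. Maximizers $w^M$ satisfy $u(w^M)\ge\lambda$ and $q(w^M)\to0$. A limit point $w$ then has $q(w)=0$ and $u(w)\ge\lambda$. $\square$

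Fix $x,y,I,J$ as in the definition. Let $X_1$ consist of the points of $X\cap B(x,y)$ that agree with $x$ on $I$ and with $y$ on $J$. Define $X_2$ with $I$ and $J$ interchanged, and put $m_k(p)=\max_{w\in X_k}\{\phi(w)+p^Tw\}$.

**Lemma 2.** *We have*

$$\ell(x,y,I,J)=\sup_p\,\{\phi(x)+\phi(y)+p^T(x+y)-m_1(p)-m_2(p)\}.\tag{3}$$

*If this value is finite, some exchange attains it.*

*Proof.* Let $\theta$ be the right side of (3). Every exchange satisfies $\mathbb E\phi(\xi)+\mathbb E\phi(\eta)+p^T(x+y)\le m_1(p)+m_2(p)$, so $\ell\ge\theta$.

Suppose $\theta<\infty$. Then $X_1$ and $X_2$ are nonempty, and the sets

$$H_k=\operatorname{conv}\{(w,t):w\in X_k,\ \inf\phi\le t\le\phi(w)\}$$

are compact. Put $c=\phi(x)+\phi(y)-\theta$. If $H_1+H_2$ misses the ray $\{(x+y,t):t\ge c\}$, strict separation gives $p$ and $\lambda\ge0$ with

$$\max_{(w,t)\in H_1+H_2}(p^Tw+\lambda t)<p^T(x+y)+\lambda c.$$

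By compactness this survives a small increase of $\lambda$, so we may scale to $\lambda=1$. Then $m_1(p)+m_2(p)<p^T(x+y)+c$, contrary to the definition of $\theta$. Hence $H_1+H_2$ meets the ray, and a common point gives an exchange with loss at most $\theta$. $\square$

In particular, the exchange property means that lossless exchanges always exist.

### 2.2 Adding a Separable Concave Function

We can now state the characterization.

**Theorem 1.** *For every system $(X,\phi)$,*

$$\sup_{f\text{ admissible}}\operatorname{def}(g_f)=\sup_B\operatorname{def}(\sigma_B)=\delta(X,\phi).$$

*In particular, the following are equivalent:*

*(a) $g_f$ is submodular for every admissible $f$;*

*(b) $\sigma_B$ is submodular for every box $B$ that meets $X$;*

*(c) $(X,\phi)$ has the exchange property.*

The idea of reducing to linear functions on boxes is from [7]. The large prices in the second step below follow Murota's argument for set functions [12].

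*Proof.* We prove three inequalities.

*Step 1: $\operatorname{def}(g_f)\le\delta$.* Fix $a,b$, and let $x$ and $y$ be optimal in (1) for $a\vee b$ and $a\wedge b$, respectively. Put $S=S(x,y)$, $I=\{i\in S:a_i\ge b_i\}$ and $J=S\setminus I$. Let $(\xi,\eta)$ be an $(I,J)$-exchange with loss $L$. Write $c_i=a_i\wedge b_i$ and

$$\begin{aligned}
\varepsilon_i&=f_i(x_i,a_i\vee b_i)+f_i(y_i,c_i)-\mathbb Ef_i(\xi_i,a_i)-\mathbb Ef_i(\eta_i,b_i),\\
\rho_i&=f_i(x_i,c_i)+f_i(y_i,c_i)-\mathbb Ef_i(\xi_i,c_i)-\mathbb Ef_i(\eta_i,c_i).
\end{aligned}$$

For $i\in S$ we have $\varepsilon_i=0$. For $i\notin S$, both $\xi_i$ and $\eta_i$ are at least $x_i$. If $a_i\ge b_i$, supermodularity gives

$$f_i(\xi_i,a_i)-f_i(x_i,a_i)\ge f_i(\xi_i,c_i)-f_i(x_i,c_i),$$

so $\varepsilon_i\le\rho_i$. If $a_i<b_i$, the same argument applies to $\eta_i$ and $b_i$. Since $\xi$ and $\eta$ are feasible,

$$g_f(a\vee b)+g_f(a\wedge b)-g_f(a)-g_f(b)\le L+\sum_{i\notin S}\rho_i.\tag{4}$$

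Concavity has not been used so far. A concave function $\psi$ lies above its chord between $x_i$ and $y_i$, and $\mathbb E\xi_i+\mathbb E\eta_i=x_i+y_i$. Therefore

$$\mathbb E\psi(\xi_i)+\mathbb E\psi(\eta_i)\ge\psi(x_i)+\psi(y_i).\tag{5}$$

Thus $\rho_i\le0$, and we take the infimum over exchanges in (4).

*Step 2: $\delta\le\sup_B\operatorname{def}(\sigma_B)$.* Fix $x,y,I,J$ and $p$. Let $B=B(x,y)$ and, for $M>0$,

$$a=p+M(1_I-1_J),\qquad b=p-M(1_I-1_J).$$

Evaluating at $x$ and $y$ gives

$$\sigma_B(a\vee b)+\sigma_B(a\wedge b)\ge\phi(x)+\phi(y)+p^T(x+y)+M\,(x-y)(I\cup J).$$

Lemma 1, with $q(w)=(x-w)(I)+(w-y)(J)$ on $X\cap B$, gives $\sigma_B(a)-M(x(I)-y(J))\to m_1(p)$. Likewise $\sigma_B(b)-M(x(J)-y(I))\to m_2(p)$. The terms in $M$ cancel, so $\operatorname{def}(\sigma_B)$ is at least the expression in braces in (3). Now apply Lemma 2.

*Step 3: $\operatorname{def}(\sigma_B)\le\sup_f\operatorname{def}(g_f)$.* Let $B=\prod_iB_i$. The functions $f_i(t,s)=st-M\operatorname{dist}(t,B_i)$ are admissible, and $g_f\to\sigma_B$ pointwise by Lemma 1. $\square$

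For concave systems the boxes and the randomization are unnecessary. This case is essentially contained in [5], and we include a proof for later use.

**Corollary 1.** *Let $(X,\phi)$ be a system with $X$ convex and $\phi$ concave. It has the exchange property if and only if $\sigma$ is submodular. The lossless exchanges may then be taken deterministic.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, the minimax theorem gives

$$\sigma_B(a)=\inf_p\Big\{\sigma(p)+\max_{w\in B}(a-p)^Tw\Big\}.$$

The second term is separable and convex in $a-p$, so the expression in braces is submodular in $(a,p)$. Taking the infimum over $p$ preserves submodularity (Topkis [16]), and Theorem 1 applies. Replacing $\xi$ and $\eta$ by their means does not increase the loss. $\square$

**Example 1.** By (2), a polymatroid $P=P(z)$ with $\phi=0$ has submodular $\sigma$. Theorem 1 therefore contains Theorem 2 of [7], without concavity in the parameters.

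We shall also need the *lift* $\widetilde X=\{(-x(E),x):x\in X\}$, whose new coordinate has index $0$. By (2), the support function of $\widetilde P$ is

$$\int_{-\infty}^{\infty}\tilde z(\{i\in E\cup\{0\}:p_i>s\})\,ds,$$

where $\tilde z(A)=z(A)$ if $0\notin A$, and $\tilde z(A)=0$ otherwise. Since $z$ is nondecreasing and submodular, $\tilde z$ is submodular. Hence $(\widetilde P,0)$ has the exchange property too.

**Example 2.** Let $X$ consist of the $x\in[0,1]^E$ whose support is independent in a given matroid, and let $\phi=0$. This set is generally neither convex nor discrete. In a box $[l,u]\subseteq[0,1]^E$, the coordinates with $l_i>0$ contribute a separable function to $\sigma_B$. The others contribute the maximum weight of an independent set in the contracted matroid, with weights $u_ia_i$. By (2), condition (b) holds.

**Example 3.** Randomization is needed in general. Let $X=\{0,1\}^2\times\{0,1,3\}$ and

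$$\phi(x)=-(x_1+x_2+\min\{x_3,2\})^2+2\cdot\mathbf 1[x_3=1].$$

It suffices to consider partitions of $S(x,y)$ into nonempty $I$ and $J$. If $x\ge y$, swapping the coordinates in $J$ is lossless because $\phi$ is submodular. Up to symmetry, two cases remain.

If $x=(1,0,s)$ and $y=(0,1,t)$ with $s>t$, swapping the third coordinates has loss zero. If $x=(1,1,s)$ and $y=(0,0,t)$ with $s<t$, the pair $(1,0,s),(0,1,t)$ has loss zero unless $(s,t)=(0,3)$.

For $(s,t)=(0,3)$, every deterministic exchange has loss $2$. However, let $\xi=(1,0,1)$, and let $\eta$ be $(0,1,1)$ or $(0,1,3)$ with equal probabilities. This exchange has loss $-1/2$, so the system has the exchange property.

### 2.3 Submodularity of Coalition Values

Suppose that $0\in X\subset\mathbb R^E_+$. For continuous concave functions $\psi_i:D_i\to\mathbb R$, define

$$h_\psi(A)=\max\Big\{\phi(x)+\sum_{i\in A}\psi_i(x_i):x\in X,\ x_i=0\text{ for }i\notin A\Big\}.$$

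The joint replenishment game has this form, with $X$ a polymatroid and $\phi=0$; see [7]. Let $\delta_0(X,\phi)$ be the supremum of $\ell(x,y,I,J)$ over the choices in which $y$ vanishes on $I\cup J$.

**Theorem 2.** *For every system with $0\in X\subset\mathbb R^E_+$, we have $\sup_\psi\operatorname{def}(h_\psi)=\delta_0(X,\phi)$. In particular, all the games $h_\psi$ are submodular if and only if $\delta_0=0$.*

*Proof.* Extending the sum to all $i\in E$ adds a modular function to $h_\psi$, so we may do this.

Let $x$ and $y$ be optimal for $A\cup A'$ and $A\cap A'$. Put $I=S(x,y)\cap(A\setminus A')$ and $J=S(x,y)\cap(A'\setminus A)$. Then $y$ vanishes on $I\cup J$. In any $(I,J)$-exchange, $\xi$ vanishes outside $A$ and $\eta$ vanishes outside $A'$. By (5), the violation of submodularity at $A,A'$ is at most the loss. Hence $\operatorname{def}(h_\psi)\le\delta_0$.

Conversely, fix $x,y,I,J$ with $y=0$ on $I\cup J$, and fix $p$. Put $B=B(x,y)$, $A=E\setminus J$, $A'=E\setminus I$, and

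$$\psi_i(t)=(p+M1_{I\cup J})_i\,t-M'\operatorname{dist}(t,B_i).$$

Let $M'\to\infty$. For $C\supseteq A\cap A'$, Lemma 1 shows that $h_\psi(C)$ tends to

$$h_M(C)=\max\{\phi(w)+p^Tw+Mw(I\cup J):w\in X\cap B,\ w=0\text{ outside }C\},$$

which is finite because $y$ is feasible. Evaluating at $x$ and $y$ gives

$$h_M(E)+h_M(A\cap A')\ge\phi(x)+\phi(y)+p^T(x+y)+Mx(I\cup J).$$

As $M\to\infty$, Lemma 1 gives $h_M(A)-Mx(I)\to m_1(p)$ and $h_M(A')-Mx(J)\to m_2(p)$. The reverse inequality now follows from Lemma 2. $\square$

Since $\delta_0\le\delta$, this contains Theorem 3 of [7]. The next example shows that it also applies to polytopes whose support function is not submodular. The corresponding distinction for linear objectives is noted in [8].

**Example 4.** Let $\phi=0$, and let $X\subseteq[0,1]^E$ be any compact set containing all points of the cube that have a zero coordinate. If $I,J$ are nonempty and $y=0$ on $I\cup J$, swapping the coordinates in $J$ produces two such points. Hence $\delta_0=0$.

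One such set is $X=\{x\in[0,1]^3:x(E)+x_i\le3\text{ for all }i\}$. Take $x=(1,1,0)$ and $y=(\frac34,\frac34,\frac34)$. A $(\{1\},\{2\})$-exchange would have $\xi_3,\eta_3\le\frac14$ and $\mathbb E\xi_3+\mathbb E\eta_3=\frac34$, which is impossible. So $\delta=\infty$, and $\sigma$ is not submodular by Corollary 1.

## 3 Fixed Totals and Polymatroids

In this section we turn the exchange property into explicit descriptions, first of the feasible systems and then of the objective functions.

### 3.1 Classification of Systems with a Fixed Total

A system has a *fixed total* if $x(E)$ is constant on $X$. Call $d_{ij}=e_j-e_i$, for $i\ne j$, a *direction* with tail $i$ and head $j$. Consider the condition

$$x+td_{ij},\ y-td_{ij}\in X\quad\text{and}\quad\phi(x+td_{ij})+\phi(y-td_{ij})\ge\phi(x)+\phi(y).\tag{6}$$

A system with a fixed total is

- *real M-concave* if $X$ is convex, $\phi$ is concave, and for all $x,y\in X$ and $i\in S(x,y)$, some $j\in S(y,x)$ satisfies (6) for all small $t>0$;
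- *lattice M-concave with mesh $\tau>0$* if $X$ lies in a translate of $\tau\mathbb Z^E$, and for all $x,y\in X$ and $i\in S(x,y)$, some $j\in S(y,x)$ satisfies (6) with $t=\tau$.

A *maximizer set* is a set of the form $\arg\max_{x\in X}\{\phi(x)+p^Tx\}$. We use three published facts about systems with a fixed total.

**(F1)** If $X$ is convex and $\phi$ is concave, the system is real M-concave if and only if $\sigma$ is submodular. This is the conjugacy theorem of Murota and Shioura [13].

**(F2)** Let $X$ lie in a translate of $\tau\mathbb Z^E$. Suppose that for every maximizer set $Y$, all $x,y\in Y$ and all $i\in S(x,y)$, some $j\in S(y,x)$ has $x+\tau d_{ij}\in Y$. Then the system is lattice M-concave [11, Theorems 4.3 and 6.30].

**(F3)** A lattice M-concave system has submodular $\sigma$, and its nonempty restrictions to boxes are lattice M-concave [11, Chapters 6 and 8].

The *direct sum* of systems $(X_k,\phi_k)$ on disjoint sets of coordinates is $(\prod_kX_k,\sum_k\phi_k)$.

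**Theorem 3.** *Let $(X,\phi)$ be a system with a fixed total. Then $g_f$ is submodular for every admissible $f$ if and only if $(X,\phi)$ is a direct sum of systems with fixed totals, each of which*

*(i) has at most two coordinates, or*

*(ii) is real M-concave, or*

*(iii) is lattice M-concave with some mesh.*

The proof shows that the shortest feasible step at a point is the same in all feasible directions. We need two lemmas.

**Lemma 3.** *Let $(X,\phi)$ have a fixed total and the exchange property, and let $Y$ be $X$ or a maximizer set. For $x,y\in Y$, the vector $y-x$ is a nonnegative combination of directions $d$ such that $x+td\in Y\cap B(x,y)$ for some $t>0$.*

*Proof.* A lossless exchange of two maximizers takes only maximizers as values, so exchanges exist within $Y$. We use induction on the number of coordinates in which $x$ and $y$ differ. If $S(x,y)$ and $S(y,x)$ each have at most one element, the claim is immediate.

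Otherwise one of them contains distinct $i$ and $j$. Take a lossless $(\{i\},\{j\})$-exchange of $(x,y)$ or of $(y,x)$, accordingly. Each value $w$ of $\xi$ or $\eta$ lies in $Y\cap B(x,y)$ and agrees with $x$ at $i$ or at $j$. The induction hypothesis applies to $(x,w)$, and $B(x,w)\subseteq B(x,y)$. Finally, $y-x=\mathbb E(\xi-x)+\mathbb E(\eta-x)$. $\square$

Two distinct directions are *adjacent* if they have the same tail or the same head. A direction $d$ is *feasible at $x$* if $x+td\in X$ for some $t>0$.

**Lemma 4.** *Let $(X,\phi)$ have a fixed total and the exchange property, and let $x\in X$.*

*(a) If $d,d'$ are adjacent, $s,t>0$, and $y=x+sd+td'\in X$, then $x+sd$ and $x+td'$ lie in $X$, and*
$$\phi(x+sd)+\phi(x+td')\ge\phi(x)+\phi(y).$$

*(b) If $d,d'$ are adjacent, $0<s<t$, and $x+td$ and $x+sd'$ lie in $X$, then $x+sd$ and $x+(t-s)d$ lie in $X$, and*
$$\phi(x+sd)+\phi(x+(t-s)d)\ge\phi(x)+\phi(x+td).$$

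*(c) If $d_{ji}$ and $d_{ik}$ are feasible at $x$ and $j\ne k$, then so is $d_{jk}$.*

*Proof.* (a) Let $i$ be the common index of $d$ and $d'$, and let $j,k$ be the other two. Both $j$ and $k$ lie in $S(x,y)$, or both lie in $S(y,x)$. Take a lossless $(\{j\},\{k\})$-exchange of the corresponding ordered pair. Its coordinates $j$ and $k$ are prescribed, those outside $\{i,j,k\}$ are fixed by the box, and coordinate $i$ is fixed by the total. So it consists of the two stated points.

(b) The vector $d''=d-d'$ is a direction adjacent to $d$. Put $w=x+sd'$ and $w'=w+(t-s)d$. Since $x+td=w+sd''+(t-s)d$, part (a) at $w$ shows that $x+sd$ and $w'$ lie in $X$, and

$$\phi(x+sd)+\phi(w')\ge\phi(w)+\phi(x+td).$$

Since $w'=x+sd'+(t-s)d$, part (a) at $x$ shows that $x+(t-s)d\in X$, and

$$\phi(w)+\phi(x+(t-s)d)\ge\phi(x)+\phi(w').$$

Add the two inequalities.

(c) Let $u=x+sd_{ji}$ and $v=x+td_{ik}$ lie in $X$, with $s,t>0$. Then $v=u+sd_{ij}+td_{ik}$, so (a) gives $y=u+td_{ik}\in X$. If $s=t$, then $y=x+sd_{jk}$. If $s>t$, then $y=x+td_{jk}+(s-t)d_{ji}$. If $s<t$, then $y=x+sd_{jk}+(t-s)d_{ik}$. In the last two cases, apply (a) again. $\square$

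*Proof of Theorem 3.* Systems of type (i) need only trivial exchanges. Those of type (ii) have the exchange property by (F1) and Corollary 1, and those of type (iii) by (F3) and Theorem 1. Condition (b) of Theorem 1 is preserved by direct sums. This proves sufficiency.

For necessity, Theorem 1 gives the exchange property. We proceed in four steps.

*Step 1: splitting into summands.* Suppose $x(A)$ is constant on $X$ for some nonempty proper $A\subset E$. For $x,y\in X$, put $S=S(x,y)$ and take a lossless $(S\cap A,S\setminus A)$-exchange. Then $\xi\ge x$ on $A$ and $\xi\le y$ outside $A$. Both partial sums are constant, so $\xi=(x_A,y_{E\setminus A})$. Similarly $\eta=(y_A,x_{E\setminus A})$.

Thus $X$ is a product, and $\phi(\xi)+\phi(\eta)\ge\phi(x)+\phi(y)$. The same argument applied to $(\xi,\eta)$ gives equality. Fixing $y$, we see that $\phi(x)$ is a function of $x_A$ plus a function of $x_{E\setminus A}$. Up to a constant, each summand is a restriction of the system to a box, so it inherits the exchange property. By induction, we may assume that there is no such $A$ and that $n\ge3$.

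*Step 2: a common step length.* Fix $x\in X$, and regard the feasible directions at $x$ as arcs on the vertex set $E$. The underlying graph is connected. Otherwise, by Lemma 3, the sum over one component would be constant on $X$.

Since $n\ge3$, each arc shares exactly one endpoint with some other arc. Moreover, any two arcs are joined by a chain in which consecutive arcs share exactly one endpoint. Two arcs that share exactly one endpoint are adjacent, or by Lemma 4(c) are both adjacent to a third. Hence every feasible direction has an adjacent feasible direction, and adjacency connects all the feasible directions.

For feasible $d$, let $\mu(x,d)=\inf\{t>0:x+td\in X\}$. Suppose $d,d'$ are adjacent and $x+td,\ x+sd'\in X$ with $s,t>0$. By Lemma 4(b), $x+\min\{s,t\}d\in X$. So $\mu(x,d)\le\mu(x,d')$, and equality follows by symmetry. Therefore $\mu(x,d)=\mu(x)$ does not depend on $d$.

Now let $Y$ be $X$ or a maximizer set, and let $x,\ x+td\in Y$ with $t>0$. Choose a feasible $d'$ adjacent to $d$. The two pairs of points in the inequality of Lemma 4(b) have the same sum, so

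$$x+sd\in Y\quad\text{whenever }0<s<t\text{ and }x+sd'\in X.\tag{7}$$

*Step 3: the lattice case.* Suppose $\mu(x^0)=\tau>0$ for some $x^0\in X$. Let $\mu(x)=\tau$ and let $d$ be feasible at $x$. Since $X$ is closed, $x+\tau d\in X$. No point of $X$ lies strictly between these two points, so $\mu(x+\tau d)=\mu(x+\tau d,-d)=\tau$.

If $y\in X$ and $y\ne x$, Lemma 3 lets us choose $d$ with $x+\tau d\in B(x,y)$. This step reduces the $\ell_1$-distance to $y$ by $2\tau$. Starting from $x^0$, we therefore reach $y$ in finitely many steps. Thus $X\subset x^0+\tau\mathbb Z^E$, and $\mu=\tau$ throughout $X$.

Let $x,y$ lie in a maximizer set $Y$, and let $i\in S(x,y)$. Lemma 3 gives $j\in S(y,x)$ and $t\ge\tau$ with $x+td_{ij}\in Y$. If $t>\tau$, apply (7) with $s=\tau$. In either case $x+\tau d_{ij}\in Y$. By (F2), the system is of type (iii).

*Step 4: the convex case.* Suppose $\mu=0$ throughout $X$. Let $Y$ be $X$ or a maximizer set, and note that $Y$ is compact. If $v\in\operatorname{conv}Y\setminus Y$, take $x\in Y$ nearest to $v$ in the Euclidean norm. By Lemma 3, some direction $d$ has $d^T(v-x)>0$ and $x+td\in Y$ for some $t>0$. By (7), $x+sd\in Y$ for arbitrarily small $s>0$, contrary to the choice of $x$. Hence $X$ and all maximizer sets are convex.

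Let $\hat\phi(v)$ be the largest value of $\sum_k\lambda_k\phi(w^k)$ over representations of $v$ as a convex combination $\sum_k\lambda_kw^k$ of points of $X$, with positive weights. It is attained by the compactness used in Lemma 2. The function $\hat\phi$ is concave, and $\hat\phi\ge\phi$.

At a relative interior point $v$ of $X$, let $-p$ be a supergradient of $\hat\phi$. Then $\phi(w)+p^Tw\le\hat\phi(v)+p^Tv$ on $X$, with equality at each $w^k$ of an optimal representation. The maximizer set is convex, so it contains $v$. Hence $\phi(v)=\hat\phi(v)$.

For any other $v\in X$, choose a relative interior point $v'$. Upper semicontinuity of $\phi$ and concavity of $\hat\phi$ give

$$\phi(v)\ge\limsup_{\epsilon\downarrow0}\hat\phi((1-\epsilon)v+\epsilon v')\ge\hat\phi(v).$$

So $\phi$ is concave. By Theorem 1 and (F1), the system is of type (ii). $\square$

Theorem 3 gives a converse to the polymatroid theorem, once a term for the total is allowed. A set $X\subset\mathbb R^E_+$ is *down-closed* if $0\le y\le x\in X$ implies $y\in X$.

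**Corollary 2.** *Let $X$ be nonempty, compact and down-closed. The function*

$$(a_0,a)\mapsto\max_{x\in X}\Big\{f_0(-x(E),a_0)+\sum_{i\in E}f_i(x_i,a_i)\Big\}$$

*is submodular for every family admissible on $\widetilde X$ if and only if $X$ is a polymatroid.*

*Proof.* Sufficiency is Example 1. For necessity, apply Theorem 3 to $(\widetilde X,0)$. The set $\widetilde X$ is connected, so factors of types (i) and (iii) are segments or points. Thus $X$ is convex.

Let $\sigma$ be the support function of $X$, and put $z(A)=\sigma(1_A)$. By hypothesis, $\sigma(p-p_01_E)$ is submodular in $(p_0,p)$. So $z$ is a rank function, and $X\subseteq P(z)$. For $p\ge0$ and $t\ge0$, submodularity at $(0,p)$ and $(t,t1_E)$ gives

$$\sigma(p)\ge\sigma(p\wedge t1_E)+\sigma((p-t1_E)\vee0).$$

Take $t$ to be the least positive entry of $p$, and repeat. This shows that $\sigma(p)$ is at least the integral in (2). Both $X$ and $P(z)$ are compact, convex and down-closed, so they are equal. $\square$

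### 3.2 Nonconcave Objectives on a Polymatroid

The *nonconcavity* of a continuous function $\psi:\mathbb R_+\to\mathbb R$ is

$$\kappa(\psi)=\sup_{r,s,t\ge0}\{\psi(r)+\psi(r+s+t)-\psi(r+s)-\psi(r+t)\}\in[0,\infty].$$

It is zero exactly when $\psi$ is concave.

**Theorem 4.** *Let $n\ge2$. Let each $f_i:\mathbb R_+\times\mathbb R\to\mathbb R$ be supermodular, and continuous in its first argument. Let $K$ be the sum of the $n-2$ largest of the numbers $\kappa_i=\sup_s\kappa(f_i(\cdot,s))$. For every polymatroid $P$, the function $g(a)=\max_{x\in P}\sum_if_i(x_i,a_i)$ satisfies $\operatorname{def}(g)\le K$.*

*If $f_i(t,s)=\psi_i(t)+st$, with arbitrary continuous $\psi_i$, then the supremum of $\operatorname{def}(g)$ over all polymatroids equals $K$.*

The lower bound rests on a family of test polymatroids, which we use again in the next subsection.

**Lemma 5.** *Let $\Psi:\mathbb R^E_+\to\mathbb R$ be continuous, $i\ne j$, $s,t\ge0$, and $v,u,u'\in\mathbb R^E_+$. Suppose that*

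- *$u$ and $u'$ vanish at $i$ and $j$, with $u(E)\le s$ and $u'(E)\le t$;*
- *$v_j=0$, and either $v_i=0$ or $u(E)=s$.*

*Then for some polymatroid $P$, the defect of $g(a)=\max_{x\in P}\{\Psi(x)+a^Tx\}$ is at least*

$$\Psi(v+se_i+te_j)+\Psi(v+u+u')-\Psi(v+se_i+u')-\Psi(v+u+te_j).\tag{8}$$

*Proof.* Take the Minkowski sum

$$\begin{aligned}P={}&[0,v]+(s-u(E))[0,e_i]+(t-u'(E))[0,e_j]\\&+\sum_{k\ne i,j}\big(u_k\operatorname{conv}\{0,e_i,e_k\}+u'_k\operatorname{conv}\{0,e_j,e_k\}\big).\end{aligned}$$

Put $\lambda=\frac12$ if $u(E)=s$, and $\lambda=-1$ otherwise. Consider the four vectors $c$ with $c_i\in\{\lambda,2\}$, $c_j\in\{-1,2\}$, and all other entries $1$. Each has a unique linear maximizer on every summand, and hence a unique maximizer $x(c)$ on $P$. It equals $v+w+w'$, where $w=se_i$ if $c_i=2$ and $w=u$ otherwise, while $w'=te_j$ if $c_j=2$ and $w'=u'$ otherwise.

By Lemma 1, $g(Mc)-Mc^Tx(c)\to\Psi(x(c))$. The number $c^Tx(c)$ is a function of $c_i$ plus a function of $c_j$, so it cancels in the submodular inequality for the four vectors $Mc$. The violation therefore tends to (8). $\square$

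*Proof of Theorem 4.* We use (4), which did not require concavity, with $\phi=0$. If $|S|\le1$, a trivial exchange has $\rho_i=0$ for all $i$. Otherwise, Corollary 1 and Example 1 supply a deterministic exchange. It has $\rho_i\le\kappa_i$ for each $i\notin S$, and there are at most $n-2$ such indices. Hence $\operatorname{def}(g)\le K$.

For sharpness, let $i,j$ index the two smallest nonconcavities. Apply Lemma 5 to $\Psi(x)=\sum_k\psi_k(x_k)$, with $v_i=v_j=0$, $s=u(E)$ and $t=u'(E)$. Then (8) becomes

$$\sum_{k\ne i,j}\big[\psi_k(v_k)+\psi_k(v_k+u_k+u'_k)-\psi_k(v_k+u'_k)-\psi_k(v_k+u_k)\big].$$

Its supremum over $v,u,u'$ is $K$. $\square$

### 3.3 Nonseparable Objectives on a Polymatroid

We finally show that only one kind of nonseparable term is compatible with all polymatroids. Kojima, Sun and Yu [9] obtained a result of the same shape for set functions, describing the transfers that preserve gross substitutes.

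**Theorem 5.** *Let $n\ge3$ and let $\Psi:\mathbb R^E_+\to\mathbb R$ be continuous. The following are equivalent:*

*(a) for every polymatroid $P$ and every admissible $f$, the value (1) of the system $(P,\Psi)$ is submodular;*

*(b) for every polymatroid $P$, the function $a\mapsto\max_{x\in P}\{\Psi(x)+a^Tx\}$ is submodular;*

*(c) $\Psi(x)=\psi_0(x(E))+\sum_{i\in E}\psi_i(x_i)$ for some continuous concave $\psi_0,\dots,\psi_n$.*

*Proof.* Under (c), add $\psi_i$ to $f_i$ and put $f_0(t,s)=\psi_0(-t)$. Example 1 and Theorem 1 then give (a). Clearly (a) implies (b).

Assume (b), and normalize $\Psi(0)=0$. Every expression (8) allowed by Lemma 5 is nonpositive. For distinct $i,j,k$ and $v_j=0$, take $u=se_k$ and $u'=0$, and then interchange $i$ and $k$. The two inequalities give

$$\Psi(v+se_i+te_j)-\Psi(v+se_i)=\Psi(v+se_k+te_j)-\Psi(v+se_k).$$

So the gain from raising coordinate $j$ from zero is unchanged by transfers among the other coordinates. Hence there are continuous functions $c_j$ with

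$$\Psi(x+te_j)=\Psi(x)+\Psi(te_j)+c_j(x(E),t)\qquad\text{whenever }x_j=0.\tag{9}$$

Taking $x=se_i$ shows that $c_j(s,t)=c_i(t,s)$ for $i\ne j$. Since $n\ge3$, all the $c_j$ equal one symmetric function $c$. Expanding $\Psi(re_1+se_2+te_3)$ by (9) in two orders gives the classical cocycle equation

$$c(r,s)+c(r+s,t)=c(s,t)+c(r,s+t).\tag{10}$$

To solve it, put $\beta(s)=\int_0^sc(w,1)\,dw$ and $\gamma(s)=\int_0^1c(s,t)\,dt$. Integrating (10) over $t\in[0,1]$ gives

$$c(r,s)+\gamma(r+s)=\gamma(s)+\gamma(r)+\int_0^s[c(r,w+1)-c(r,w)]\,dw.$$

By (10), the last integrand equals $c(r+w,1)-c(w,1)$. So the integral is $\beta(r+s)-\beta(r)-\beta(s)$. With $\psi_0=\beta-\gamma$, we obtain

$$c(r,s)=\psi_0(r+s)-\psi_0(r)-\psi_0(s).$$

In particular $\psi_0(0)=0$, since $c(0,0)=0$. Adding the coordinates one at a time in (9) now yields the formula in (c), with $\psi_j(t)=\Psi(te_j)-\psi_0(t)$.

It remains to prove concavity. Take distinct $i,j,k$ and $v=re_k$ in (8). The choice $u=u'=0$ gives $\kappa(\psi_0)=0$. The choice $u=se_k$, $u'=te_k$ gives $\kappa(\psi_k)=0$. $\square$

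## 4 Concluding Remarks

We have replaced the sufficient condition of [7] by a necessary and sufficient one, valid for every compact feasible set and every bounded, upper semicontinuous additional term. With a fixed total, the condition leaves only real and lattice M-concave functions, apart from summands with at most two variables. On polymatroids, Theorem 4 measures the cost of dropping concavity in the decisions, and Theorem 5 shows how far separability can be relaxed.

Two classification problems remain open. Without a fixed total, Examples 2 and 3 show that further systems have the exchange property, and we have no explicit list of them. Nor do we have one for the larger class of Theorem 2, which is the class that matters for cost allocation games.
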